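# Auto-Conditioned Frank-Wolfe Converges Linearly on Polytopes for Generic Objectives, without Away Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giang-Tran, Shafiee and Ho-Nguyen proved that auto-conditioned Frank-Wolfe methods converge at rate $O(t^{-1/2})$ for nonconvex objectives and $O(t^{-1})$ for convex ones. On polytopes, their linear rate needs strong convexity and away or pairwise steps. We obtain a linear rate from the plain Frank-Wolfe update by changing only the stepsizes. For every polytope, every objective with Lipschitz gradient, convex or not, and almost every linear perturbation of that objective, the smallest Frank-Wolfe gap observed decreases geometrically. The rule needs no problem constants, line search or active set, and it keeps the worst-case orders above. For convex objectives with quadratic growth and strict complementarity, we give an explicit dimension-free bound. In that setting, the best earlier rate we know for the plain update is $O(t^{-2})$. Three lower bounds, valid for every stepsize rule, show that genericity, polyhedrality and the use of the best iterate are all necessary.

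## 1 Introduction

We study the problem
$$
f^\star=\min_{x\in\mathcal X}f(x) \tag{1}
$$
in the setting of Giang-Tran, Shafiee and Ho-Nguyen [11].

**Assumption 1 (Dictionary).** We have $\mathcal X=\operatorname{conv}(\mathcal A)$ for a compact set $\mathcal A\subset\mathbb R^n$ of diameter $D>0$. For Matching Pursuit only, $\mathcal X=\operatorname{lin}(\mathcal A)$ and $\mathcal A=-\mathcal A$.

**Assumption 2 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

The algorithm AC-FW of [11] computes $v_t\in\arg\min_{v\in\mathcal A}\nabla f(x_t)^\top v$ and obtains a direction $d_t$ and a bound $\gamma_t^{\max}$ from a subroutine. With $g_t=\nabla f(x_t)^\top d_t$, it sets
$$
\gamma_t=\min\Big\{\frac{g_t}{L_t\|d_t\|^2},\gamma_t^{\max}\Big\},\quad
\bar x_{t+1}=x_t-\gamma_td_t,\quad
L_{t+1}=\max\{\ell(x_t,\bar x_{t+1}),r_tL_t\}. \tag{2}
$$
Here $r_t$ is a damping factor, $\ell(x,y)=2|f(y)-f(x)-\nabla f(x)^\top(y-x)|/\|y-x\|^2$, and $\ell(x,x)=0$. The next iterate is $\bar x_{t+1}$ if this lowers $f$, and $x_t$ otherwise.

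The closed-loop Frank-Wolfe subroutine takes $d_t=x_t-v_t$ and $\gamma_t^{\max}=1$. This gives the *plain update*
$$
x_{t+1}=(1-\gamma)x_t+\gamma v_t,\qquad\gamma\in[0,1], \tag{3}
$$
and $g_t$ is then the Frank-Wolfe gap $G(x_t)$, where $G(x)=\max_{v\in\mathcal A}\nabla f(x)^\top(x-v)$.

Theorems 1 and 2 of [11] bound the smallest gap by $O(t^{-1/2})$ and, for convex $f$, the objective error by $O(t^{-1})$. The convex rate cannot be improved uniformly over all dimensions [15]. For the plain update with short steps, slow convergence also occurs on fixed, well-conditioned problems [5, 25]. We show that this second obstruction can be removed through the stepsize alone.

Our contributions are as follows.

⋄ We interleave (2) with runs of constant steps. If $\mathcal A$ is finite and the stationary points are nondegenerate, then $\min_{s\le t}G(x_s)\le Mq^t$ with $q<1$ (Theorem 2). Nondegeneracy holds for $f(x)+c^\top x$ for almost every $c$ (Lemma 2). Thus both sublinear rates of [11] become linear on generic polyhedral problems, while their worst-case orders are kept on all problems (Theorem 1).

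⋄ For convex objectives we give explicit constants and allow multiple minimizers (Theorem 3). This adds the plain update, under strict complementarity, to the subroutines covered by [11, Theorem 4]. For the other three subroutines, we show that nondegeneracy can replace strong convexity (Theorem 4).

⋄ We show that no stepsize rule for (3) can guarantee $o(t^{-2})$ if degenerate problems are allowed, if the dictionary may be infinite, or if the guarantee must hold at every iterate (Theorem 5).

### 1.1 Related Works

**Adaptive Stepsizes.** Backtracking rules for Frank-Wolfe methods appear in [16, 18], and line-search-free rules in [11, 26]. All aim to imitate the short step. We take (2) and its one-step analysis from [11].

**Plain Frank-Wolfe.** Suppose the solution lies inside a proper face of positive dimension. Canon and Cullum [5] and Wolfe [25] showed that exact line search can then be no faster than essentially $1/t$. Bach [2], Wirth, Kerdreux and Pokutta [22], and Wirth, Peña and Pokutta [23] obtained $O(t^{-2})$ with open-loop steps under strict complementarity; see also [24]. These are the closest results to ours. We reuse their observation that, once the oracle returns only atoms of the optimal face, the weight outside that face decays like $\prod_t(1-\gamma_t)$. Our stepsizes make this product exponentially small.

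Constant steps were analyzed by Freund and Grigas [7]. Nonmonotone long steps are known to accelerate gradient descent [1, 12], through a different mechanism. Recent upper and lower bounds on curved sets appear in [14, 19].

**Away-Step and Pairwise Frank-Wolfe.** Known linear rates on polytopes use additional directions or modified oracle calls [9, 10, 13, 17]. Strict complementarity is the hypothesis of Wolfe [25], Guélat and Marcotte [13] and Garber [8] for the away-step method. Face identification and local linear rates for nonconvex active-set variants are studied in [4, 20], and Theorem 4 follows that line of argument.

**Generic Nondegeneracy.** Spingarn and Rockafellar [21] derived generic nondegeneracy from Sard's theorem. Lemma 2 adapts their argument to Lipschitz gradients.

### 1.2 Notation and Outline

Norms are Euclidean, and $\operatorname{ri}$ denotes relative interior. We write $C=LD^2$, $\Delta(x)=f(x)-f^\star$, $\Delta_t=\Delta(x_t)$ and $f_c(x)=f(x)+c^\top x$.

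Section 2 presents the algorithm, and Section 3 gives its worst-case guarantees. Section 4 proves the linear rates. Section 5 contains the lower bounds.

## 2 Proposed Framework

Short steps quickly reduce the error along a face, but they remove weight outside the face slowly. Constant steps remove that weight geometrically, but they leave an oscillation along the face. Algorithm 1 applies constant steps first and short steps second. Since the right constant is unknown, each epoch tries several.

> **Algorithm 1 (AC-FW with sweeps).**
>
> **Input:** $x_{-1}\in\mathcal A$, $L_0>0$ and damping factors $\{r_t\}$.
>
> **Initialize:** $x_0\in\arg\min_{v\in\mathcal A}\nabla f(x_{-1})^\top v$.
>
> For each *epoch* $k=1,2,\dots$ and each *round* $j=1,\dots,k$, let $N_{k,j}=\lceil 2^k/j^2\rceil$ and run:
>
> 1. *Sweep.* Take $N_{k,j}$ steps (3) with $\gamma=2^{-j}$, keeping $L_{t+1}=L_t$.
> 2. *Descent phase.* Take $N_{k,j}$ AC-FW iterations (2) with $d_t=x_t-v_t$ and $\gamma_t^{\max}=1$.

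The iterates form a single sequence of plain updates, where a rejected trial counts as $\gamma=0$. Each iteration needs one gradient, one linear minimization and at most one function value. The gap is computed along the way, so the iterate with the smallest gap can be stored. If $g_t=0$, the method stops at a stationary point. We assume below that this does not occur.

**Condition 1 (Damping).** We have $r_t\in(0,1]$ and $r:=\prod_t r_t>0$.

Assumptions 1 and 2 and Condition 1 are in force throughout. After enlarging $L$ if necessary, we assume $L\ge L_0$.

Epoch $k$ has at most $2(2\cdot2^k+k)\le5\cdot2^k$ iterations, so it ends by time $10\cdot2^k$. Hence
$$
\text{by any time } t\ge20,\text{ an epoch } k \text{ with } 2^k>t/20 \text{ has been completed.} \tag{4}
$$

**Definition 1.** An iteration of type (2) is *regular* if $L_{t+1}\le\frac32L_t$, and *irregular* otherwise. We set $B=\lfloor\log_{3/2}(L/(rL_0))\rfloor$.

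The first two parts of the next lemma adapt [11, Lemmas 2–4].

**Lemma 1.** Algorithm 1, with or without its sweeps, has the following properties.

(i) We have $rL_0\le L_t\le L$, and the whole run has at most $B$ irregular iterations.

(ii) Every regular iteration satisfies
$$
f(x_t)-f(x_{t+1})\ge\tfrac14\min\{g_t,\;g_t^2/C\}, \tag{5}
$$
$$
f(x_t)-f(x_{t+1})\ge\tfrac14\max\{rL_0\|x_{t+1}-x_t\|^2,\;g_t\|x_{t+1}-x_t\|/D\}. \tag{6}
$$

(iii) A plain update of size $\sigma$ satisfies $f(x_{t+1})\le f(x_t)-\sigma g_t+\sigma^2C/2$.

(iv) We have $\Delta_t\le C$ for all $t\ge0$.

*Proof.* Smoothness gives (iii) and $\ell\le L$, so $L_t\le L$. The ratio $L_{t+1}/L_t$ is always at least $r_t$, and it exceeds $3/2$ at irregular iterations. Multiplying these ratios proves (i).

At a regular iteration, $L_t\gamma_t\|d_t\|^2\le g_t$ gives
$$
f(\bar x_{t+1})\le f(x_t)-\gamma_tg_t+\tfrac34L_t\gamma_t^2\|d_t\|^2\le f(x_t)-\tfrac14\gamma_tg_t.
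$$
The trial is therefore accepted. Inequality (5) follows from $\gamma_t\ge\min\{1,g_t/C\}$. Inequality (6) follows from $\gamma_tg_t\ge L_t\gamma_t^2\|d_t\|^2$ and $\|x_{t+1}-x_t\|\le\gamma_tD$.

Smoothness also gives $G(x)\ge\Delta(x)-C/2$ on $\mathcal X$. By (iii), a step of size $\sigma\in[0,1]$ thus satisfies $\Delta_{t+1}\le(1-\sigma)\Delta_t+\sigma C$. The initialization is such a step with $\sigma=1$, so (iv) follows by induction. ∎

## 3 General Convergence Guarantees

Sweeps may increase the objective. We first check that they do not change the worst-case orders of convergence.

**Theorem 1.** For $t\ge20(B+4)$, Algorithm 1 satisfies
$$
\min_{s\le t}G(x_s)\le\frac{2C}{\sqrt{t/20-B}}.
$$
If $f$ is convex, then also
$$
\min_{s\le t}\Delta_s\le\frac{4C}{t/20-B}.
$$

*Proof.* Consider a descent phase with $m\ge4$ regular iterations. The objective is nonincreasing during this phase. Summing (5) and using Lemma 1(iv) gives an iteration $s$ with $\min\{g_s,g_s^2/C\}\le4C/m\le C$. Hence
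$$
g_s\le2C/\sqrt m. \tag{7}
$$
If $f$ is convex, then $g_s\ge\Delta_s$, and each regular iteration satisfies $\Delta_{s+1}\le\Delta_s-\Delta_s^2/(4C)$. It therefore increases $1/\Delta_s$ by at least $1/(4C)$, and the phase ends with error at most $4C/m$.

By (4), some descent phase with $j=1$ and $m\ge t/20-B$ is complete at time $t$. ∎

The nonconvex bound uses $C$ where [11, Theorem 1] uses $\Delta_0\le C$. Running the two algorithms side by side preserves all bounds of [11] at twice the cost.

## 4 Acceleration under Specific Subroutines

A point $\hat x\in\mathcal X$ is stationary if it belongs to the face
$$
F(\hat x)=\arg\min_{x\in\mathcal X}\nabla f(\hat x)^\top x.
$$
When $\mathcal X=\operatorname{lin}(\mathcal A)$, this face is $\mathcal X$ at every stationary point. For a face $F$, let $P_F$ be the orthogonal projector onto the linear space parallel to $F$.

**Definition 2.** A stationary point $\hat x$ with $F=F(\hat x)$ is *nondegenerate* if

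- (N1) $\hat x\in\operatorname{ri}F$;
- (N2) for some $\mu>0$, we have $\|P_F\nabla f(y)\|\ge\mu\|y-\hat x\|$ for all $y\in F$ near $\hat x$.

Property (N1) is strict complementarity. Property (N2) holds if $f$ is strongly convex, or if its Hessian along $F$ exists at $\hat x$ and is nonsingular. Saddle points are allowed.

**Assumption 3 (Finite dictionary).** The set $\mathcal A$ is finite.

**Assumption 4 (Nondegeneracy).** Every stationary point of (1) is nondegenerate.

**Lemma 2.** Suppose Assumption 3 holds or $\mathcal X=\operatorname{lin}(\mathcal A)$. Then $f_c$ satisfies Assumption 4 for Lebesgue-almost every $c\in\mathbb R^n$.

*Proof.* Fix a face $F$ of dimension $m\ge1$, possibly $\mathcal X$ itself. The map $\Phi=P_F\nabla f$, restricted to $\operatorname{aff}F$, is Lipschitz between $m$-dimensional spaces. Let $Z\subset\operatorname{aff}F$ consist of the relative boundary of $F$, the points where $\Phi$ is not differentiable, and the points where its derivative is singular.

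The first two sets are null, the second by Rademacher's theorem, so their Lipschitz images are null. The image of the third is null by the area formula [6, Chapter 3]. By Fubini's theorem, $\{c:-P_Fc\in\Phi(Z)\}$ is null in $\mathbb R^n$. Discard this set for each of the finitely many faces.

For a remaining $c$, let $\hat x$ be stationary for $f_c$, with associated face $F$. If $F$ is a point, both properties are trivial. Otherwise $P_F\nabla f_c(\hat x)=0$, so $\Phi(\hat x)=-P_Fc$ and $\hat x\notin Z$. Thus $\hat x\in\operatorname{ri}F$, and $\Phi$ has a nonsingular derivative at $\hat x$. Since $P_F\nabla f_c(y)=\Phi(y)-\Phi(\hat x)$, property (N2) follows. ∎

### 4.1 Acceleration under the Closed-Loop Subroutine

The following is our main result.

**Theorem 2.** Under Assumptions 3 and 4, there are $M<\infty$ and $q\in(0,1)$ such that Algorithm 1 satisfies
$$
\min_{s\le t}G(x_s)\le Mq^t\qquad\text{for all }t\ge0.
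$$
If $f$ is convex, the same bound holds for $\min_{s\le t}\Delta_s$. The constants do not depend on the starting point or on tie-breaking in the oracle.

In particular, for every finite dictionary and every $f$ with Lipschitz gradient, these conclusions hold for $f_c$ for almost every $c$.

The proof uses a local error bound with one extra term, the distance to the face. The sweeps will make that term negligible.

**Lemma 3.** Let $\mathcal X=\operatorname{conv}(\mathcal A)$ with $\mathcal A$ finite, and let $\hat x$ be nondegenerate with $F=F(\hat x)$. There are $\rho,\delta,K>0$ such that every $x\in\mathcal X$ with $\|x-\hat x\|\le\rho$ satisfies:

(i) $\nabla f(x)^\top(a-a')\ge\delta$ for all $a\in\mathcal A\setminus F$ and $a'\in\mathcal A\cap F$;

(ii) $|f(x)-f(\hat x)|\le K\big(G(x)^2+\operatorname{dist}(x,F)\big)$;

(iii) $G(x)>0$ unless $x=\hat x$.

*Proof.* The finitely many quantities in (i) are positive at $\hat x$, so (i) follows by continuity.

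By (N1), there is $\rho_0>0$ such that $F$ contains the ball of radius $\rho_0$ in $\operatorname{aff}F$ around every $y\in F$ close to $\hat x$. For such $y$, (N2) gives
$$
G(y)\ge\rho_0\|P_F\nabla f(y)\|\ge\rho_0\mu\|y-\hat x\|. \tag{8}
$$
Moreover, $\nabla f(\hat x)^\top(y-\hat x)=0$, so $|f(y)-f(\hat x)|\le\frac L2\|y-\hat x\|^2$. This proves (ii) on $F$. For general $x$, apply it to the projection $y$ of $x$ onto $F$, which satisfies $\|y-\hat x\|\le\|x-\hat x\|$. Then use that $f$ and $G^2$ are Lipschitz on $\mathcal X$.

Finally, a stationary $x$ is a convex combination of atoms minimizing $\nabla f(x)^\top a$. By (i) it lies in $F$, and (8) gives $x=\hat x$. ∎

*Proof of Theorem 2.* By Lemma 3(iii) and compactness, there are finitely many stationary points $\hat x_1,\dots,\hat x_p$. Write $f_i=f(\hat x_i)$ and $F_i=F(\hat x_i)$. Take common constants $\rho,K$ in Lemma 3, with $\rho$ so small that the stationary points are more than $2\rho$ apart. Let $U_i=\{x\in\mathcal X:\|x-\hat x_i\|\le\rho\}$.

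Choose the following constants in order.

- Choose $g_*>0$ such that $G(x)\ge g_*$ whenever $x\in\mathcal X$ is at distance at least $\rho/3$ from every $\hat x_i$.
- Choose $b>0$ such that $72b\le rL_0\rho^2$, $24Db\le g_*\rho$, and distinct values among the $f_i$ differ by more than $2b$.
- Choose $\varepsilon_0\in(0,g_*)$ such that $G(x)\le\varepsilon_0$ implies $\|x-\hat x_i\|<\rho/3$ and $|f(x)-f_i|\le b/2$ for some $i$.
- Choose $j_0\ge1$ such that $\sigma=2^{-j_0}$ satisfies $\sigma C\le\varepsilon_0$, $\sigma^2C\le b$ and $\sigma D\le\rho/3$.

The first and third choices are possible by compactness. Put $J=j_0+2(p+B)+1$. Fix an epoch $k\ge J$ and consider only its rounds $j_0,\dots,J$. Each sweep and descent phase in these rounds has length at least $N=\lceil2^k/J^2\rceil$. We take $k$ large enough that $N\ge4$ and $2C/\sqrt N\le\varepsilon_0$.

**Step 1: the levels $f_i\pm b$ are never crossed upward.** This step is modeled on the Lyapunov arguments of stochastic approximation [3].

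Suppose $f(x_{t+1})>f(x_t)$. Then iteration $t$ belongs to a sweep, and Lemma 1(iii) gives $g_t\le\varepsilon_0$ and an increase of at most $b/2$. Hence, for some $l$,
$$
f_l-b/2\le f(x_t)<f(x_{t+1})\le f_l+b.
$$
By the choice of $b$, no level $f_i\pm b$ lies in any interval $[f_l-b/2,\,f_l+b)$. Once the objective is at or below such a level, it therefore stays there.

Call iteration $t$ *exceptional* if it is irregular, or if $f(x_t)>f_i-b\ge f(x_{t+1})$ for some $i$. The rounds under consideration contain at most $p+B$ exceptional iterations.

**Step 2: without exceptional iterations, the iterates are trapped.** Suppose $g_s\le\varepsilon_0$, let $i$ be the corresponding index, and suppose none of the iterations $s,\dots,u-1$ is exceptional. By Step 1,
$$
f_i-b<f(x_t)\le f_i+b\qquad(s\le t\le u). \tag{9}
$$
We claim that $x_s,\dots,x_u\in U_i$.

Every step in this range has length at most $\rho/3$. For sweeps, this follows from the choice of $j_0$. For regular iterations, (6) and (9) bound the squared length by $8b/(rL_0)\le\rho^2/9$.

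Suppose $x_{u'}$ is the first iterate in this range outside $U_i$. Let $s'<u'$ be the last index with $\|x_{s'}-\hat x_i\|<\rho/3$. Then $\|x_{s'+1}-\hat x_i\|<2\rho/3$, so iterations $s'+1,\dots,u'-1$ travel a total distance greater than $\rho/3$.

Each of them starts at distance between $\rho/3$ and $\rho$ from $\hat x_i$, where $g_t\ge g_*$. Each therefore lowers $f$ by at least $g_*\|x_{t+1}-x_t\|/(4D)$. For regular iterations this is (6), and for sweeps it follows from Lemma 1(iii) and $2^{-j_0}C\le g_*$. The total decrease exceeds $g_*\rho/(12D)\ge2b$, contradicting (9).

**Step 3: one sweep brings the iterate exponentially close to a face.** Rounds $j_0,\dots,J$ form $p+B+1$ disjoint consecutive pairs. Some pair $(j,j+1)$ contains no exceptional iteration. By (7), the descent phase of round $j$ contains an iterate with gap at most $\varepsilon_0$. By Step 2, all of round $j+1$ takes place in one set $U_i$ and satisfies (9).

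By Lemma 3(i), $v_t\in F_i$ throughout that round. Since the distance to $F_i$ is convex, a step of size $\gamma$ gives
$$
\operatorname{dist}(x_{t+1},F_i)\le(1-\gamma)\operatorname{dist}(x_t,F_i).
$$
Consequently, throughout the descent phase of round $j+1$,
$$
\operatorname{dist}(x_t,F_i)\le e_N:=D\exp(-2^{-J}N).
$$

**Step 4: the following descent phase finds an exponentially small gap.** Let $\varepsilon$ be the smallest $g_t$ in this phase, and suppose $\varepsilon^2>e_N$. Define
$$
\varphi_t=f(x_t)-f_i,\qquad y_t=|\varphi_t|+2K\varepsilon^2.
$$
Lemma 3(ii) gives $|\varphi_t|\le2Kg_t^2$, and so $y_t\le4Kg_t^2$, at every iteration of the phase. Put $C'=\max\{C,\max_{\mathcal X}G\}$ and $\theta=1/(16KC')$. All iterations of the phase are regular, so (5) yields
$$
\varphi_{t+1}\le\varphi_t-\frac{g_t^2}{4C'}\le\varphi_t-\theta y_t.
$$
If $\varphi_{t+1}\ge0$, then $y_{t+1}\le(1-\theta)y_t\le y_t/(1+\theta)$. If $\varphi_t\le0$, then $y_{t+1}\ge(1+\theta)y_t$.

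Since $\varphi_t$ decreases, these two cases form an initial and a final block, with at most one iteration between them. One block has at least $(N-1)/2$ iterations. By (9), $2K\varepsilon^2\le y_t\le b+2K\varepsilon^2$ throughout the phase, including its endpoint. Hence $(1+\theta)^{(N-1)/2}\le1+b/(2K\varepsilon^2)$.

We have shown that in all cases
$$
\varepsilon^2\le\max\left\{De^{-2^{-J}N},\;\frac{b}{2K\big((1+\theta)^{(N-1)/2}-1\big)}\right\}.
$$
By (4), for all sufficiently large $t$ this applies to a completed epoch with $N\ge t/(20J^2)$. Smaller $t$ are covered by increasing $M$, since $G$ is bounded on $\mathcal X$. None of the constants depends on the run. The convex claim follows from $\Delta\le G$, and the generic claim from Lemma 2. ∎

For convex objectives the constants can be made explicit. The inequality
$$
f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2, \tag{10}
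$$
which is standard for smooth convex functions, shows that all minimizers have the same gradient $w$. The solution set $\mathcal X^\star$ therefore lies in the face $F=\arg\min_{x\in\mathcal X}w^\top x$.

**Theorem 3.** Let $f$ be convex and $\mathcal A$ finite. Suppose that $\Delta(x)\ge\frac\mu2\operatorname{dist}(x,\mathcal X^\star)^2$ on $\mathcal X$ for some $\mu>0$. Suppose also that $F$ contains the ball of radius $R>0$ in $\operatorname{aff}F$ around some $x^\circ\in\mathcal X^\star$. With $\min\emptyset=\infty$, define
$$
\delta=\min\Big\{C,\min_{a\in\mathcal A\setminus F}w^\top(a-x^\circ)\Big\},\qquad
\kappa_1=\frac{4C^2}{\delta^2},\qquad
\kappa_2=\max\Big\{4,\frac{16C}{\mu R^2}\Big\}.
$$
For every $\varepsilon\in(0,C]$, Algorithm 1 satisfies $\min_{s\le t}\Delta_s\le\varepsilon$ whenever
$$
t\ge20(\log_2\kappa_1)^2N_\varepsilon,\qquad
N_\varepsilon=B+2+(\kappa_1+\kappa_2)\log\frac{8\kappa_1C}{\varepsilon}.
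$$

*Proof.* Define
$$
H(x)=w^\top(x-x^\circ)+\tfrac L2\operatorname{dist}(x,\operatorname{aff}F)^2.
$$
This function is convex, nonnegative on $\mathcal X$, and zero on $F$. It satisfies $H(x_t)\le\Delta_t+C/2\le2C$.

Fix $x\in\mathcal X$, let $x^\star$ be its nearest minimizer, and put $u=\nabla f(x)-w$. Using (10) and splitting $x-x^\star$ into components parallel and orthogonal to $F$, we get
$$
\Delta(x)\le(w+u)^\top(x-x^\star)-\frac{\|u\|^2}{2L}\le H(x)+\|P_Fu\|\sqrt{2\Delta(x)/\mu}.
$$
Since $P_Fw=0$ and $\nabla f(x)^\top(x-x^\circ)\ge0$, the ball around $x^\circ$ gives $G(x)\ge R\|P_Fu\|$. Young's inequality now yields
$$
G(x)^2\ge\mu R^2\big(\Delta(x)/2-H(x)\big). \tag{11}
$$

Inequality (10) also gives $\|u\|^2\le2L\Delta(x)$. Every atom $a\notin F$ therefore satisfies $\nabla f(x)^\top(a-x^\circ)\ge\delta-\sqrt{2C\Delta(x)}$. Hence the oracle returns an atom of $F$ whenever $\Delta(x)<\delta^2/(2C)=2C/\kappa_1$.

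Choose $j\ge1$ with $\kappa_1/2\le2^j<\kappa_1$, and put $\sigma=2^{-j}$. By (4), an epoch with $2^k\ge j^2N_\varepsilon>2^j$ is complete at time $t$. It contains round $j$, with $N_{k,j}\ge N_\varepsilon$.

During the sweep of this round, $\Delta_{s+1}\le(1-\sigma)\Delta_s+\sigma^2C/2$. After $m$ steps, the error is thus at most $C/\kappa_1+Ce^{-m/\kappa_1}$. Once $m>\kappa_1\log\kappa_1$, the oracle returns atoms of $F$ for the rest of the round, including its monotone descent phase.

From then on, a step of size $\gamma$ multiplies $H$ by at most $1-\gamma$. Another $\lceil\kappa_1\log(8C/\varepsilon)\rceil$ steps, which fit within the sweep, ensure $H\le\varepsilon/4$ for the rest of the round.

In the descent phase, (11) gives $g_s^2\ge\mu R^2\Delta_s/4$ as long as $\Delta_s\ge\varepsilon$. Together with $g_s\ge\Delta_s$ and (5), this gives $\Delta_{s+1}\le(1-1/\kappa_2)\Delta_s$ at regular iterations. The phase has more than $\kappa_2\log(C/\varepsilon)$ such iterations, so it reaches error at most $\varepsilon$. ∎

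### 4.2 Acceleration under the Matching Pursuit, Pairwise, and Away-Step Subroutines

Let $s_t$ maximize $\nabla f(x_t)^\top s$ over the atoms with positive weight in the maintained representation of $x_t$. The pairwise subroutine uses $d_t=s_t-v_t$. The away-step subroutine uses whichever of $x_t-v_t$ and $s_t-x_t$ gives the larger $g_t$. Matching Pursuit uses $d_t=-v_t$. These subroutines need no sweeps.

**Theorem 4.** Suppose Assumption 4 holds, and run the algorithm AC-FW of [11] with $L_0>0$. For the pairwise and away-step subroutines, suppose $\mathcal A$ is finite. For Matching Pursuit, suppose $\{x\in\mathcal X:f(x)\le f(x_0)\}$ is bounded. Then $\min_{s\le t}g_s=O(q^t)$ for some $q\in(0,1)$.

*Proof.* We use Lemmas 2, 4(iii) and 6–8 of [11] with $\eta=3/2$. They give iterations $t_1<t_2<\cdots$ at which (5) holds, with at least $\beta t-B$ of them among the first $t$. Here $\beta=1$ for Matching Pursuit, $\beta=1/(3|\mathcal A|!+1)$ for pairwise steps, and $\beta=1/2$ for away steps.

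We first show that there are finitely many values $f_i$ and a constant $K$ such that, whenever $g_t$ is small enough,
$$
|f(x_t)-f_i|\le Kg_t^2\quad\text{for some }i. \tag{12}
$$

For pairwise and away steps, $G(x_t)\le g_t$ and $\nabla f(x_t)^\top(s_t-v_t)\le2g_t$. A small $g_t$ places $x_t$ in one of the neighborhoods of Lemma 3. If also $2g_t<\delta$, part (i) of that lemma shows that all active atoms lie in the associated face. Part (ii) then gives (12).

For Matching Pursuit, symmetry of $\mathcal A$ gives $g_t\ge\omega\|P_{\mathcal X}\nabla f(x_t)\|$ for some $\omega>0$. By (N2), the compact level set contains finitely many stationary points. If $g_t$ is small, then $x_t$ is near one of them, say $\hat x_i$, and (N2) gives $\|x_t-\hat x_i\|\le g_t/(\mu\omega)$. Smoothness gives (12).

The values $f(x_t)$ decrease to a limit $f_\infty$, and (5) gives $g_{t_m}\to0$. By (12), $f_\infty$ is one of the $f_i$. For large $m$, the quantity $\varphi_m=f(x_{t_m})-f_\infty$ therefore satisfies
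$$
0\le\varphi_{m+1}\le\varphi_m-\frac{g_{t_m}^2}{4C}\le\Big(1-\frac1{4KC}\Big)\varphi_m.
$$
Thus $\varphi_m$ and $g_{t_m}^2\le4C\varphi_m$ decay geometrically in $m$. The bound on the number of these iterations gives the claim. ∎

## 5 Limits of Stepsize Rules

Theorem 2 excludes a null set of perturbations, bounds the best iterate, and assumes a finite dictionary. We now show that each restriction is necessary. A *plain sequence* is any sequence generated by (3) from the initialization of Algorithm 1. Its stepsizes may be chosen with full knowledge of the problem.

**Theorem 5.** In (i) and (ii), let $\mathcal A=\{(\pm1,0),(\pm2,1)\}$ and $f(x)=\frac12\|x\|^2$.

(i) For the objective $f$, every plain sequence satisfies $\Delta_t\ge1/(32(t+1)^2)$ for all $t$.

(ii) If $|c_1|<1/4$ and $0<c_2<1/4$, then $f_c$ satisfies Assumption 4, but no plain sequence has $\Delta_t=o(t^{-2})$. The closed-loop AC-FW method of [11] does not even have $\Delta_t=o(t^{-1})$.

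(iii) Let $\mathcal A=\{(\pm1,\tau,\tau^2/2):|\tau|\le2\}$ and $f(\xi,\tau,h)=h+(\xi+\tau)^2/4$. For every $c$ in a neighborhood of zero, every plain sequence for $f_c$ satisfies $G(x_t)\ge1/(2\cdot84^2(t+1)^2)$ for all $t$.

Part (ii) rules out a linear rate for every monotone stepsize rule on an open set of problems where Algorithm 1 attains one.

*Proof.* A superscript $+$ denotes a value after a step of size $\gamma$.

**(i)** For $x=(\xi,h)\in\mathcal X$, put $\Psi=\max\{h,(|\xi|+3h)/4\}\le\|x\|$. Suppose $x\ne0$. By symmetry, we may assume that $\xi\ge0$ and that the oracle returns $(-1,0)$ or $(-2,1)$.

If it returns $(-1,0)$, then $\xi\le h$ and $\Psi=h$. In this case $h^+=(1-\gamma)\Psi$ and $-\xi^++3h^+\ge\gamma$. If it returns $(-2,1)$, then $\xi\ge h$ and $\xi^++3h^+=4(1-\gamma)\Psi+\gamma$. In both cases,
$$
\Psi^+\ge\max\{(1-\gamma)\Psi,\gamma/4\}\ge\frac{\Psi}{1+4\Psi}.
$$
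Every atom has $\Psi\ge1/4$, so $1/\Psi_t\le4(t+1)$. The claim follows from $\Delta_t\ge\Psi_t^2/2$.

**(ii)** The minimizer is $x^\star=(-c_1,0)$. Its face is the bottom edge, so Assumption 4 holds. Moreover, $\Delta(x)=\frac12\|x-x^\star\|^2+c_2h$. At $(\pm1,0)$, the oracle returns an atom with $h=1$. By induction, an iterate has $h_t=0$ only if it equals $(\pm1,0)$.

Suppose $\Delta_t=o(1/t)$. Then $h_t>0$ and $\|d_t\|\ge1/2$ for large $t$. Let $S_t=\sum_{s=t}^{2t-1}\gamma_s$, where $\gamma_s$ is the step actually taken. If $S_t\to0$, then eventually $h_{2t}\ge(1-S_t)h_t\ge h_t/2$. This contradicts $c_2h_t\le\Delta_t=o(1/t)$. It therefore suffices to derive $S_t\to0$ in each case.

If $\Delta_t=o(t^{-2})$, then $\gamma_t\le2\|x_{t+1}-x_t\|=o(1/t)$, so $S_t\to0$. For AC-FW, all late iterations are regular, and (6) gives
$$
\sum_{s\ge t}\gamma_s^2\le\frac{16\Delta_t}{rL_0}=o(1/t).
$$
The Cauchy–Schwarz inequality again gives $S_t\to0$.

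**(iii)** For $x=(\xi,\tau,h)\in\mathcal X$, put
$$
\lambda=1+c_3,\qquad w=\frac{\xi+\tau}2,\qquad z(x)=\tau+\frac{w+c_2}{\lambda},\qquad E(x)=h-\frac{\tau^2}2\ge0.
$$
The gradient is $(w+c_1,w+c_2,\lambda)$, and $|w|\le3/2$. For small $c$, the oracle therefore returns $v=(\xi_v,\tau_v,\tau_v^2/2)$ with $\tau_v=-(w+c_2)/\lambda$, $\xi_v=\pm1$ and $\xi_v(w+c_1)\le0$.

It follows that $z(x)=\tau-\tau_v$ and $z(v)=(\xi_v-3w)/2+O(\|c\|)$, uniformly in $x$. For all sufficiently small $c$, we thus have $\lambda\ge1/2$, $|z(v)|\ge1/3$, and $|z|\le4$ on $\mathcal X$. Since $z$ is affine, direct calculation gives
$$
z^+=(1-\gamma)z+\gamma z(v),\qquad
E^+=(1-\gamma)E+\tfrac12\gamma(1-\gamma)z^2,\qquad
G(x)\ge\lambda\big(E+\tfrac12z^2\big).
$$

For real $y$ and $e$, we have
$$
|y+e|^3\ge|y|^3+\tfrac18|e|^3-4y^2|e|.
$$
If $|e|\le2|y|$, this follows from $|y+e|^3\ge|y|^3-3y^2|e|$. Otherwise it follows from $|y+e|\ge|e|/2$ and $|y|^3\le y^2|e|$. Taking $y=(1-\gamma)z$ and $e=\gamma z(v)$ yields
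$$
|z^+|^3\ge(1-\gamma)^3|z|^3+\frac{\gamma^3}{216}-16\gamma(1-\gamma)z^2.
$$
Hence $\Psi=E+|z|^3/32$ satisfies
$$
\Psi^+\ge(1-\gamma)^3\Psi+\frac{\gamma^3}{84^2}.
$$
The initialization is a step with $\gamma=1$, so $\Psi_0\ge84^{-2}$. By Hölder's inequality, the right-hand side above is at least $(\Psi^{-1/2}+84)^{-2}$ for every $\gamma\in[0,1]$. Therefore $\Psi_t\ge84^{-2}(t+1)^{-2}$. Finally, $\Psi\le E+z^2/8\le2G$, which proves the claim. ∎

## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.

[2] F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.

[3] M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.

[4] I. M. Bomze, F. Rinaldi and D. Zeffiro. Active set complexity of the away-step Frank-Wolfe algorithm. *SIAM J. Optim.*, 2020.

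[5] M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. *SIAM J. Control*, 1968.

[6] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[7] R. M. Freund and P. Grigas. New analysis and results for the Frank-Wolfe method. *Math. Program.*, 2016.

[8] D. Garber. Revisiting Frank-Wolfe for polytopes: Strict complementarity and sparsity. *NeurIPS*, 2020.

[9] D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026.

[10] D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM J. Optim.*, 2016.

[11] K.-H. Giang-Tran, S. Shafiee and N. Ho-Nguyen. Auto-conditioned Frank-Wolfe algorithms. arXiv:2605.15512, 2026.

[12] B. Grimmer. Provably faster gradient descent via long steps. *SIAM J. Optim.*, 2024.

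[13] J. Guélat and P. Marcotte. Some comments on Wolfe's "away step". *Math. Program.*, 1986.

[14] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

[15] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

[16] A. Khademi and A. Silveti-Falls. Adaptive conditional gradient descent. arXiv:2510.11440, 2025.

[17] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NeurIPS*, 2015.

[18] F. Pedregosa, G. Négiar, A. Askari and M. Jaggi. Linearly convergent Frank-Wolfe with backtracking line-search. *AISTATS*, 2020.

[19] S. Pokutta. Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026.

[20] F. Rinaldi and D. Zeffiro. Avoiding bad steps in Frank-Wolfe variants. *Comput. Optim. Appl.*, 2023.

[21] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 1979.

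[22] E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.

[23] E. Wirth, J. Peña and S. Pokutta. Accelerated affine-invariant convergence rates of the Frank-Wolfe algorithm with open-loop step-sizes. *Math. Program.*, 2025.

[24] E. Wirth, J. Peña and S. Pokutta. Adaptive open-loop step-sizes for accelerated convergence rates of the Frank-Wolfe algorithm. arXiv:2505.09886, 2025.

[25] P. Wolfe. Convergence theory in nonlinear programming. In *Integer and Nonlinear Programming*. North-Holland, 1970.

[26] S. Yagishita and M. Ito. Simple linesearch-free first-order methods for nonconvex optimization. arXiv preprint, 2025.
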